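# On the Data Complexity of Relational Credal Networks: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A relational credal network describes a set of probability measures by logical definitions and probability intervals. Cozman and Mauá classified the data complexity of these networks for Boolean variables, function-free first-order definitions, strong extensions and unary domain size. Inference is $\mathsf{NP}^{\mathsf{PP}}$-complete with decoupled parameters and $\mathsf{PP}$-complete with coupled parameters. We give a short, self-contained proof. Both lower bounds come from one quantifier-free network with four relations, and the upper bounds come from the sign of one polynomial. For coupled parameters we cover whole intervals, where the original argument examines only their endpoints.

**Keywords.** Credal networks, Relational logic, Data complexity, Counting classes.

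## 1 Introduction

A relational credal network attaches a probability interval to each of some relations, and defines the other relations by formulas. The ground atoms of a relation may take their probabilities from the interval separately (*decoupled* parameters), or they may have to share one value (*coupled* parameters). The main result of Cozman and Mauá [6, Theorems 4 and 5] is that this choice affects data complexity. For function-free first-order formulas and unary domain size, the first semantics gives $\mathsf{NP}^{\mathsf{PP}}$-completeness and the second gives $\mathsf{PP}$-completeness. Related classifications are known for relational Bayesian networks [7] and open-world probabilistic databases [4].

In this paper we prove that result again. The reduction in [6] uses nineteen relations: twelve store a formula in conjunctive normal form, and quantified definitions evaluate it. We instead give every node of a circuit a random value, and condition on all gates being correct. This takes four relations, with no quantifiers, padding or case analysis. For the upper bounds we work directly with a sum over truth assignments, and we prove the closure property of $\mathsf{PP}$ that we need. No complexity result about Bayesian or credal networks is assumed.

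The proof also closes two gaps in [6].¹ First, the reduction there starts from majority problems for clauses of three literals. Akmal and Williams later showed that strict majority for such formulas is decidable in polynomial time [1, Theorem 1.4], so that reduction needs repair. Second, the coupled upper bound tests only the endpoints of intervals, although the semantics admits interior values and these can change the answer. Handling interior values is the one place where we add an argument rather than replace one.

Section 2 gives the definitions, and Section 3 turns inference into a sign test. Section 4 deals with decoupled parameters and Section 5 with coupled ones.

¹ All comparisons are with the conference paper. We have not consulted the later journal article of the same title.

## 2 Relational Credal Networks and Their Semantics

We use the framework of [6]. A *relational credal network* is a finite acyclic list of assessments, one for each relation $X$. An assessment is either

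- a definition $X(\mathsf x_1,\dots,\mathsf x_k)\Leftrightarrow\psi(\mathsf x_1,\dots,\mathsf x_k)$, with $\psi$ in function-free first-order logic ($\mathsf{FFFO}$), or
- a constraint $\mathbb P(X(\mathsf x_1,\dots,\mathsf x_k)=1)\in[\alpha,\beta]$, with rationals $0\le\alpha\le\beta\le1$.

In the second case we call $X$ a *root*. We may assume that a root exists, by adding an unused one.

Given a nonempty domain $\{1,\dots,N\}$, number the ground atoms of the roots $a=1,\dots,n$, and let $[\alpha_a,\beta_a]$ be the interval of atom $a$. An assignment $\omega\in\{0,1\}^n$ to these atoms determines every ground atom. For $\theta\in\prod_a[\alpha_a,\beta_a]$, let $\mathbb P_\theta$ make the root atoms independent, with atom $a$ true with probability $\theta_a$. We call $\theta$ a *vertex* if $\theta_a\in\{\alpha_a,\beta_a\}$ for all $a$.

With decoupled parameters every such $\theta$ is *admissible*. With coupled parameters $\theta$ is admissible when it is constant on the atoms of each relation. The strong extension is the convex hull of the measures $\mathbb P_\theta$ with $\theta$ admissible.

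For a fixed network, an instance of *inference* consists of $N$ in unary, an assignment $Q$ to a ground atom, a conjunction $\mathbf E$ of such assignments, and a rational $\gamma\in[0,1]$. The answer is YES when $\overline{\mathbb P}(Q|\mathbf E)>\gamma$, meaning that some $\mathbb P$ in the extension has $\mathbb P(\mathbf E)>0$ and $\mathbb P(Q|\mathbf E)>\gamma$.

The data complexity $\mathsf{DINF_d}(\mathsf{FFFO})$ is *complete* for a class if inference lies in the class for every fixed network, and is hard for the class for some fixed network. All reductions are polynomial-time many-one reductions.

## 3 A Counting Framework for Inference

An instance $(\phi,k)$ of E-MAJSAT asks whether the first $k$ propositions of a Boolean formula $\phi$ can be set so that more than half of the completions satisfy $\phi$. This problem is $\mathsf{NP}^{\mathsf{PP}}$-complete [12]. Its restriction to $k=0$ is MAJSAT, which is $\mathsf{PP}$-complete [11].

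A function is in $\mathsf{GapP}$ if it has the form $g(x)=\sum_y c(x,y)$, where $y$ ranges over the strings of some polynomial length and $c$ is an integer computable in polynomial time. The problems in $\mathsf{PP}$ are exactly the tests $g(x)>0$ with $g\in\mathsf{GapP}$ [9]. The class is closed under sums indexed by strings of polynomial length and, by distributivity, under products with polynomially many factors. Whenever we speak of an indexed family of such functions, the index is part of the input.

Fix a network and an instance. Let $\delta(\omega)$ be the indicator of $Q\wedge\mathbf E$ minus $\gamma$ times the indicator of $\mathbf E$, and put

$$
f(\theta)=\mathbb P_\theta(Q\wedge\mathbf E)-\gamma\,\mathbb P_\theta(\mathbf E)
=\sum_\omega\delta(\omega)\prod_{a:\,\omega_a=1}\theta_a\prod_{a:\,\omega_a=0}(1-\theta_a).\tag{1}
$$

A measure witnesses a YES answer exactly when it gives $\delta$ positive expectation. A mixture can do so only if one of its components does. Hence

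$$
\text{the answer is YES}\iff f(\theta)>0\text{ for some admissible }\theta.\tag{2}
$$

Since the network is fixed, there are polynomially many ground atoms, and $\delta(\omega)$ is computed in polynomial time by evaluating the definitions in order. Let $L$ be the denominator of $\gamma$ times the $n$th power of a common denominator of the endpoints. By (1), *at vertices $\theta$ the value $Lf(\theta)$ is a $\mathsf{GapP}$ function of the instance and $\theta$.*

## 4 The Complexity of Decoupled Parameters

One network gives all our lower bounds:

$$
\begin{aligned}
&\mathbb P(\mathsf{val}(\mathsf x)=1)=1/2,\\
&\mathbb P(\mathsf{choice}(\mathsf x)=1)\in[0,1],\\
&\mathsf{tie}(\mathsf x)\Leftrightarrow\big(\mathsf{val}(\mathsf x)\leftrightarrow\mathsf{choice}(\mathsf x)\big),\\
&\mathsf{gate}(\mathsf x,\mathsf y,\mathsf z)\Leftrightarrow\big(\mathsf{val}(\mathsf z)\leftrightarrow\neg(\mathsf{val}(\mathsf x)\wedge\mathsf{val}(\mathsf y))\big).
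\end{aligned}\tag{3}
$$

Its ingredients are known. One variable and one constraint per gate is Tseitin's encoding [16], and imposing a constraint by observing a child node is a device of Pearl [14]. Vacuous intervals stand for existential choices in [6, 8]. Evidence is used to make a fixed relational model with sharp probabilities hard in [7, 17].

**Theorem 1** *With decoupled parameters, $\mathsf{DINF_d}(\mathsf{FFFO})$ is $\mathsf{NP}^{\mathsf{PP}}$-complete.*

*Proof.* The polynomial $f$ is affine in each coordinate, so it attains its maximum at a vertex. For membership, guess a vertex and ask the oracle whether $Lf(\theta)>0$.

For hardness, use network (3). Given $(\phi,k)$, write $\phi$ as a circuit of binary NAND gates, with one input node per proposition. Number the nodes $1,\dots,N$ so that the output is node 1. Let $\mathbf E$ assert

- $\mathsf{tie}(i)$ for the node $i$ of each of the first $k$ propositions, and
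- $\mathsf{gate}(i,j,h)$ for each gate $h$ with arguments $i$ and $j$.

Let $Q$ be $\{\mathsf{val}(1)=1\}$ and let $\gamma=1/2$.

A vertex $\theta$ fixes the truth values of $\mathsf{choice}$, and so selects an arbitrary assignment $c$ to the first $k$ propositions. The interpretation of $\mathsf{val}$ is uniformly distributed. It satisfies $\mathbf E$ exactly when it lists the node values of the circuit on some completion of $c$, and there is one such interpretation per completion. Thus $\mathbb P_\theta(Q|\mathbf E)$ is the fraction of completions of $c$ that satisfy $\phi$. As vertices suffice, the two instances have the same answer. □

The ternary relation is only a convenience. To get arity two, as in [6], add a root $\mathsf{pin}(\mathsf z)$ with probability $1/2$. Replace $\mathsf{gate}$ by two binary relations, defined by

$$
\mathsf{pin}(\mathsf z)\leftrightarrow\mathsf{val}(\mathsf x)
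\qquad\text{and}\qquad
\mathsf{val}(\mathsf z)\leftrightarrow\neg(\mathsf{pin}(\mathsf z)\wedge\mathsf{val}(\mathsf y)),
$$

and assert both at each gate. Then $\mathsf{pin}$ is determined at gates and free at input nodes, so the completions remain equally likely.

## 5 The Complexity of Coupled Parameters

If $k\le1$ in the preceding reduction, then $Q$ and $\mathbf E$ depend on at most one atom of $\mathsf{choice}$, and coupling has no effect. The case $k=1$ expresses the disjunction of two MAJSAT instances. So any proof of the coupled upper bound also shows that $\mathsf{PP}$ is closed under union. This is the theorem of Beigel, Reingold and Spielman [3], which is cited in [6].

We prove the stronger form due to Fortnow and Reingold [10]. The proof is a division-free arrangement of their method and uses Newman's product [13].

**Lemma 1** *Let $g_1,\dots,g_q$ be a family of polynomially many $\mathsf{GapP}$ functions. Put $\sigma_i=1$ if $g_i(x)>0$, and $\sigma_i=-1$ otherwise. Any problem that is decidable in polynomial time from $x$ and $\sigma$ is in $\mathsf{PP}$.*

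*Proof.* The odd integer $h_i=2g_i(x)-1$ has sign $\sigma_i$, and $1\le|h_i|\le2^m$ for some $m$ polynomial in $|x|$. Define

$$
W(u)=\prod_{j=0}^m(2^j+u)^q .
$$

For $1\le u\le2^m$ we have $|2^j-u|\le2^j+u$ for all $j$, and $|2^j-u|\le(2^j+u)/3$ for the $j$ with $2^j\le u<2^{j+1}$. Hence $|W(-u)|\le3^{-q}W(u)$.

Let $T(b)$ be $1$ if the polynomial-time procedure accepts $(x,b)$, and $-1$ otherwise. The sum

$$
\sum_{b\in\{-1,1\}^q}T(b)\prod_{i=1}^qW(b_ih_i)
$$

is in $\mathsf{GapP}$. The product for $b=\sigma$ is positive, and each of the other $2^q-1$ products is at most $3^{-q}$ times as large in absolute value. So the sum has sign $T(\sigma)$. □

We first take the reading of the semantics that is used in the proof in [6].

**Theorem 2** *With coupled parameters restricted to the endpoints of their intervals, $\mathsf{DINF_d}(\mathsf{FFFO})$ is $\mathsf{PP}$-complete.*

*Proof.* Hardness is the case $k=0$ of the reduction in Theorem 1. For membership, a fixed network has a constant number of admissible vertices. Apply Lemma 1 to the values $Lf(\theta)$ at these vertices. □

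Endpoints do not suffice in general. Take $\mathbb P(X(\mathsf x)=1)\in[0,1]$ and $Y(\mathsf x,\mathsf y)\Leftrightarrow X(\mathsf x)\wedge\neg X(\mathsf y)$. If the shared parameter is $p$, then $Y(1,2)$ has probability $p(1-p)$. This is zero at both endpoints and $1/4$ at $p=1/2$.

To cover whole intervals we count critical points, a standard method in real algebraic geometry [2]. The counting tool is Hermite's classical trace form [2, 5], whose proof we recall. The *signature* of a real quadratic form is its number of positive eigenvalues minus its number of negative ones.

**Lemma 2** *Let $J$ be an ideal such that $\mathcal A=\mathbb R[z_1,\dots,z_d]/J$ has finite dimension. Write $\operatorname{Tr}(p)$ for the trace of multiplication by $p$ on $\mathcal A$. The signature of $p\mapsto\operatorname{Tr}(p^2)$ is the number of distinct real zeros of $J$.*

*Proof.* The algebra is a product of local algebras, and these are orthogonal for the form. Each real zero gives one factor with residue field $\mathbb R$, and the other factors have residue field $\mathbb C$. In a factor with nilpotent maximal ideal $\mathfrak m$, an element $p$ acts on each $\mathfrak m^j/\mathfrak m^{j+1}$ as multiplication by its residue $\rho(p)$. So on this factor the form is a positive multiple of $\operatorname{Re}(\rho(p)^2)$. This has signature 1 for $\mathbb R$ and 0 for $\mathbb C$. □

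**Theorem 3** *With coupled parameters ranging over their whole intervals, $\mathsf{DINF_d}(\mathsf{FFFO})$ is $\mathsf{PP}$-complete.*

*Proof.* Hardness is again the case $k=0$. For membership we make $f$ homogeneous, express its positivity by a signature, and apply Lemma 1.

*A homogeneous polynomial.* Give each root relation a pair of real variables, and write $(s_a,t_a)$ for the pair belonging to the relation of atom $a$. These variables form a vector $z\in\mathbb R^d$, with $d$ constant. Put

$$
F(z)=L\sum_\omega\delta(\omega)\prod_{a:\,\omega_a=1}\big(\alpha_as_a^2+\beta_at_a^2\big)\prod_{a:\,\omega_a=0}\big((1-\alpha_a)s_a^2+(1-\beta_a)t_a^2\big).
$$

Expanding the products gives $F=\sum_{y\in\{0,1\}^{2n}}F_y$, where each $F_y$ is an integer times a monomial of degree $D=2n$ and is computable in polynomial time.

If some pair is $(0,0)$, then $F(z)=0$. Otherwise

$$
F(z)=Lf(\theta)\prod_a(s_a^2+t_a^2),\qquad\text{where }\ \theta_a=\frac{\alpha_as_a^2+\beta_at_a^2}{s_a^2+t_a^2},
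$$

and these $\theta$ are exactly the admissible vectors. By (2), the answer is YES if and only if $F$ takes a positive value.

*Critical points.* Consider the following system, which is related to Qi's eigenvalue test for forms of even degree [15]:

$$
z_i^{D+1}=\partial_iF(z),\qquad i=1,\dots,d.\tag{4}
$$

The origin is a solution. At any other real solution, Euler's identity gives $D\,F(z)=\sum_iz_i^{D+2}>0$. Conversely, suppose that $F(z^*)>0$. Then $F(z)-\sum_iz_i^{D+2}/(D+2)$ is positive at small positive multiples of $z^*$ and tends to $-\infty$ at infinity. It therefore has a maximum away from the origin, and that point solves (4). So the answer is YES if and only if (4) has more than one real solution.

Let $J$ be generated by the polynomials $z_i^{D+1}-\partial_iF$. In a degree-compatible order their leading monomials $z_i^{D+1}$ are pairwise coprime, so they form a Gröbner basis (Buchberger's criterion). Hence the set $B$ of monomials with all exponents at most $D$ is a basis of $\mathcal A=\mathbb R[z]/J$. Its size $(D+1)^d$ is polynomial. By Lemma 2, the answer is YES if and only if the symmetric matrix

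$$
H=\big(\operatorname{Tr}(uv)\big)_{u,v\in B}
$$

has signature greater than 1.

*Counting.* The entry $H_{uv}$ is the sum, over $w\in B$, of the coefficient of $w$ when $uvw$ is expanded in the basis $B$. To expand it, start with the term $uvw$. While the current term is nonzero and divisible by some $z_i^{D+1}$, take the least such $i$, choose a string $y$, and replace that factor by $\partial_iF_y$. By (4), summing over the choice of $y$ preserves the element of $\mathcal A$. Each replacement gives zero or lowers the degree by two, and the initial degree is at most $3dD$. Thus $H_{uv}$ is a sum of polynomial-time integers, indexed by $w$ and by choice sequences of polynomial length. It is therefore in $\mathsf{GapP}$.

The coefficients of $\chi(\lambda)=\det(\lambda I-H)$ are signed sums of products of at most $|B|$ entries, so they too are in $\mathsf{GapP}$. All roots of $\chi$ are real, and so Descartes' rule of signs is exact. The signature of $H$ is the number of sign changes in the coefficients of $\chi(\lambda)$ minus the number for $\chi(-\lambda)$, zeros being skipped. Apply Lemma 1 to the coefficients of $\chi$ and their negatives. □

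## 6 Conclusion

Theorems 1 and 3 give the full classification of Cozman and Mauá, for fixed $\mathsf{FFFO}$ networks and unary domain size. Theorem 2 shows that it also holds when coupled parameters are confined to endpoints.

The lower bounds need little of the language. They hold for one quantifier-free network, with positive evidence, a fixed query and threshold $1/2$, and arity two is enough. The upper bounds use only that the ground atoms are polynomially many and can be computed in polynomial time from the roots. The two semantics differ in the number of free parameters of polynomial (1). With polynomially many parameters, a vertex can encode an existential guess. With a constant number, the question reduces to polynomially many sign tests, and Lemma 1 merges these into one.
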